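# Noncomputable optimal values and the limits of exact penalization for multidimensional control problems with polyconvex gradient restrictions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The subject of this paper is the Dieudonné-Rashevsky type problem

$$(\mathrm P)\quad F(x)=\int_\Omega f(s,x(s),Jx(s))\,ds\longrightarrow\inf!\,;\quad x\in W_0^{1,p}(\Omega,\mathbb R^n)\,;\tag{1.1}$$

$$Jx(s)\in \mathrm K\cap\mathrm P\quad\text{for almost all } s\in\Omega\subset\mathbb R^m.\tag{1.2}$$

Here $n,m\geqslant2$ and $m<p<\infty$. The set $\mathrm K\subset\mathbb R^{nm}$ is a convex body with $0\in\operatorname{int}\mathrm K$, and $\mathrm P$ is compact and polyconvex.

In [Wagner 13], this problem is treated in three stages. Global minimizers are shown to exist (Theorem 3.9.). The restriction $Jx\in\mathrm P$ is replaced by a penalty term, which is asserted to be exact (Proposition 3.8.). Necessary optimality conditions are then derived from the penalized problem (Theorem 4.3.).

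We prove a limitation for each stage. The first three results below are obtained on a cube, for every $m\geqslant2$ and one fixed, large $n$. The integrand is a convex quadratic function of $x$. The set $\mathrm P$ is given by finitely many linear inequalities with rational coefficients between minors of order at most two. All of them hold strictly at the origin, so Slater's condition is satisfied.

1) *The optimal value need not be computable.* Every supremum of a bounded computable sequence of rationals occurs as an optimal value, and no other number does (Corollary 4.2.).

2) *Exact penalization may fail at every computable rate.* Some function of the residual $\|\operatorname{dist}(Jx,\mathrm P)\|_{L^p}$ which tends to zero with the residual is always an exact penalty (Proposition 3.1.). In our example, no function with a computable rate of decay has this property, even if the residual is measured in $L^\infty$ (Corollary 4.3.). In particular, [Wagner 13], Proposition 3.8., does not hold as stated.

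3) *No algorithmic system of optimality conditions is complete.* We give a sequence of problems with a common explicit feasible point. In each problem, this point is either a global minimizer or the initial point of a feasible arc along which $F$ decreases linearly. Neither alternative is semidecidable (Corollary 4.4.).

A second construction concerns a much stronger constraint qualification.

4) *No power of the $L^p$-residual is exact for all star-shaped restrictions.* Given $\theta>0$, the power $\theta$ fails for a polyconvex set which is star-shaped with respect to a ball about the origin (Theorem 5.1.). Here $n$ depends on $\theta$ and $p$.

The closest earlier work concerns the truncation of gradients. For convex sets, [Müller 99] turns a small mean violation of the restriction into a small uniform one, at a polynomial cost. [Campos Cordero/Kalayanamit/Kristensen 26] show that this can be impossible for a polyconvex set (Theorem E). They also give planar polyconvex sets for which a branch point makes the cost exponential in a power of the reciprocal tolerance. These results concern the measure of the set on which a map must be changed. The sequence in their Theorem E converges uniformly to a feasible map, and it does not show at what rate optimal values can be approximated. Results 1) and 2) show that this rate admits no computable bound.

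The form of 1) is modelled on the description of the entropies of shifts of finite type in [Hochman/Meyerovitch 10]. The simulation of machines by piecewise linear maps is known from [Koiran/Cosnard/Garzon 94] and [Siegelmann/Sontag 95]. Undecidability for algebraic differential equations appears in [Denef/Lipshitz 84].

The specific difficulty in (P) is that an infinite computation must be stored on arbitrarily small scales. Since $\mathrm P$ contains a neighbourhood of the origin, a competitor might interrupt the computation on a tiny set at a tiny cost. Lemma 4.5. excludes this. Its proof is an iteration of De Giorgi's type, related in spirit to the nucleation estimates of [Ball/James 15].

*Section 2* contains the definitions, and *Section 3* the positive results. In *Section 4*, we state and prove the main theorem and deduce 1) – 3). Star-shaped restrictions are treated in *Section 5*.

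**Notations.**

Throughout, $\Omega=[-4,4]^m$. We write $\sigma=s_1+is_2$ and $t_+=\max(t,0)$. The disc with centre $\sigma_0$ and radius $r$ is $\mathrm B(\sigma_0,r)$, and $\mathrm B=\mathrm B(0,1)$. The mean of $u$ over a set $\mathrm D$ is $(u)_{\mathrm D}$. The constants $c,C>0$ may change from line to line.

For a complex function $u$, let $u^+=\partial u/\partial\sigma$ and $u^-=\partial u/\partial\bar\sigma$. Thus $\det Ju=|u^+|^2-|u^-|^2$. In polar coordinates,

$$(r^ae^{ik\vartheta})^\pm=\tfrac12(a\pm k)\,r^{a-1}e^{i(k\mp1)\vartheta}.\tag{1.3}$$

If $G\in W^{1,1}_{loc}(\mathbb C)$ and $u$ is Lipschitz with compact support, then

$$\int G^-u^+=\int G^+u^-.\tag{1.4}$$

We denote by $\mathcal C$ the convolution with $1/(\pi\sigma)$. For compactly supported $g\in L^2$, it satisfies $(\mathcal Cg)^-=g$ and $\|(\mathcal Cg)^+\|_{L^2}=\|g\|_{L^2}$, see [Astala/Iwaniec/Martin 09], Chapter 4.

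## 2. Rational problems, semicomputable numbers and penalties.

**a) Rational problems.**

An affine function of the minors of a matrix is called *quasiaffine*. Any intersection of sets $\{q\leqslant0\}$ with quasiaffine $q$ is polyconvex.

**Definition 2.1. (Rational problem)** *The problem* (P) *is called rational if the following holds.*

*1) $\mathrm K=[-L,L]^{nm}$ with an integer $L\geqslant1$.*

*2) $\mathrm P$ contains the origin and is cut out of $\mathrm K$ by finitely many quasiaffine inequalities with rational coefficients.*

*3) The integrand $f=f(s,\xi)$ is built from the coordinates of $s$, $\xi$ and rational constants by finitely many sums, products and maxima.*

A rational problem satisfies Assumptions 3.1. and 3.4. of [Wagner 13] for every $p>m$, and its minimum is attained.

**b) Semicomputable numbers.**

A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. It is *computable* if it is also the infimum of such a sequence. There are lower semicomputable numbers which are not computable [Specker 49].

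Let $\mathrm W_0,\mathrm W_1,\dots$ be a standard numbering of the recursively enumerable sets of dyadic rationals in $[0,1]$. The numbers

$$\omega_k=\sup\,(\mathrm W_k\cup\{0\})\tag{2.1}$$

are precisely the lower semicomputable numbers in $[0,1]$.

We use a machine with finitely many counters $c_i\in\{0,1,2,\dots\}$, a *unit* $u\in(0,1]$ and a real *balance* $\varrho$. Each of its finitely many instructions $l$ has one of four forms:

- *Increment:* add $1$ to $c_i$ and go to $l'$.
- *Test:* if $c_i>0$, subtract $1$ from $c_i$ and go to $l'$; otherwise go to $l''$.
- *Halve:* replace $u$ by $u/2$ and go to $l'$.
- *Pay:* replace $\varrho$ by $\varrho-u$ and go to $l'$.

On input $k$, the machine starts at instruction $1$ with $c=(k,0,\dots,0)$ and $u=1$.

The first two forms suffice to carry out any algorithm [Minsky 67]. We may therefore fix a machine which runs forever and acts as follows. It enumerates $\mathrm W_k$, recording in its counters the current unit and the total amount paid. Whenever an element exceeds this total, it halves the unit until the difference is a multiple of it, and then pays the difference.

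Let $\omega_{k,j}$ be the amount paid during the first $j$ steps. These rationals are computable from $k$ and $j$, and $\omega_{k,j}\uparrow\omega_k$.

**Lemma 2.2. (Piecewise linear form of the machine)** *Consider vectors $y=(e,c,u,\varrho)$, where $e$ has one coordinate $e_l$ for each instruction. There are coordinates $b_l$ of $y$, different from $\varrho$, a rational linear map $\Lambda$ and a rational $\kappa>0$ with the following properties. Put*

$$w_l(y)=\min(e_l,b_l),\qquad\Phi(y)=\Lambda(y,w(y)),\tag{2.2}$$

$$y_k(\lambda,\mu)=\frac1{k+2}\,\big((\lambda,0,\dots,0),\,(\lambda k,0,\dots,0),\,\lambda,\,\mu\big).\tag{2.3}$$

*Then $\Phi$ is positively homogeneous and $|\Phi(y)|\leqslant|y|/2$. For $0\leqslant\lambda\leqslant1$, the $\varrho$-coordinate of the iterate $\Phi^j(y_k(\lambda,\lambda-\lambda^2))$ equals*

$$\frac{\kappa^j\lambda}{k+2}\,(1-\lambda-\omega_{k,j}),\tag{2.4}$$

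*and its other coordinates are linear in $\lambda$.*

**Proof.** Take $b_l=e_l$ for an increment, $b_l=c_i$ for a test of $c_i$, and $b_l=u$ otherwise. Define a linear map $\Lambda_0(y,w)$ by starting from $(0,c,u,\varrho)$ and adding the following contribution for each $l$:

- An increment adds $e_l$ to the coordinates $e_{l'}$ and $c_i$.
- A test adds $w_l$ to $e_{l'}$, $e_l-w_l$ to $e_{l''}$ and $-w_l$ to $c_i$.
- A halving adds $e_l$ to $e_{l'}$ and $-w_l/2$ to $u$.
- A payment adds $e_l$ to $e_{l'}$ and $-w_l$ to $\varrho$.

Represent a configuration by letting $e$ be the unit vector of the current instruction. Then $y\mapsto\Lambda_0(y,w(y))$ performs one step of the machine. Put $\Lambda=\kappa\Lambda_0$ with $\kappa$ small. The vector $y_k(\lambda,\lambda-\lambda^2)$ is $\lambda/(k+2)$ times the initial configuration with balance $1-\lambda$. The assertions follow by homogeneity. ∎

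**c) Exact penalties.**

Let $\mathcal B_{\mathrm K}$ be the set of all $x\in W^{1,p}_0(\Omega,\mathbb R^n)$ with $Jx\in\mathrm K$ a. e. For $r=p$ and $r=\infty$, put $\eta_r(x)=\|\operatorname{dist}(Jx,\mathrm P)\|_{L^r}$.

**Definition 2.3. (Gauges)** *A gauge is a nondecreasing function $\Theta\colon[0,\infty)\to[0,\infty)$ with $\lim_{t\to0}\Theta(t)=0$. It is effective if an algorithm produces, for each $i$, a rational $t_i>0$ with $\Theta(t_i)\leqslant2^{-i}$. It is exact for $\eta_r$ if*

$$F(x)+\Theta(\eta_r(x))\geqslant\min(\mathrm P)\quad\forall\,x\in\mathcal B_{\mathrm K}.\tag{2.5}$$

All gauges $Ct^\theta$ are effective, and so are those which behave like $C/\log\log(1/t)$ near zero. Since $\eta_p\leqslant C\eta_\infty$, an effective exact gauge for $\eta_p$ yields one for $\eta_\infty$.

The penalty in [Wagner 13], (3.14), measures the distance of the vector of minors of $Jx$ from the functions with values in a convex representative of $\mathrm P$. On $\mathcal B_{\mathrm K}$, it is at most $C\eta_p(x)$ for every representative. To see this, compare with the minors of a measurable nearest point to $Jx(s)$ in $\mathrm P$. Hence exactness of that penalty implies exactness of a gauge $Ct$ for $\eta_p$.

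## 3. General properties of the problem.

**a) Two positive results.**

**Proposition 3.1. (Existence of an exact gauge)** *If* (P) *satisfies Assumptions 3.1. of* [Wagner 13] *and has a feasible point, then some gauge is exact for $\eta_p$.*

**Proof.** Put $\Theta(t)=\sup\{\min(\mathrm P)-F(x)\mid x\in\mathcal B_{\mathrm K},\ \eta_p(x)\leqslant t\}$. This function is finite, nonnegative and nondecreasing, and it satisfies (2.5).

Let $x_j\in\mathcal B_{\mathrm K}$ with $\eta_p(x_j)\to0$. A subsequence converges uniformly and weakly\* in $W^{1,\infty}$ to some $x$. Minors are weakly\* continuous ([Dacorogna 08], Theorem 8.20), and $\mathrm P$ has a compact convex representative. Therefore $x$ is feasible. The lower semicontinuity of polyconvex integrals gives $\liminf F(x_j)\geqslant F(x)\geqslant\min(\mathrm P)$ along this subsequence. Thus $\Theta(t)\to0$ as $t\to0$. ∎

**Proposition 3.2. (Approximation from below)** *The optimal value of a rational problem is lower semicomputable. If $\mathrm P$ is convex and $0\in\operatorname{int}\mathrm P$, it is computable.*

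**Proof.** Let $q\leqslant0$ run through the inequalities defining $\mathrm P$, including those of $\mathrm K$. Enumerate as $\zeta_1,\zeta_2,\dots$ the functions $(r-|s-s_0|_\infty)_+$ with rational $r,s_0$ and support in $\Omega$. For maps $x,z$ with a given Lipschitz bound, the divergence structure of minors gives

$$\Big|\int\zeta_i\,\big(q(Jx)-q(Jz)\big)\Big|\leqslant C\|x-z\|_{L^\infty}.\tag{3.1}$$

Consider the standard triangulation of $\Omega$ with nodes in $N^{-1}\mathbb Z^m$. Let $\mathrm X_N$ consist of the continuous piecewise affine maps $z$ on it with zero boundary values, nodal values in $N^{-1}\mathbb Z^n$, $|Jz|\leqslant C_1$, and $\int\zeta_i\,q(Jz)\leqslant C_2/N$ for all $q$ and all $i\leqslant N$. For fixed integers $C_1,C_2$, this finite set can be computed from $N$. So can $\mu_N=\min_{\mathrm X_N}F$, to any precision.

Choose $C_1$ and then $C_2$ large. By (3.1), interpolation and rounding send every feasible map to an element of $\mathrm X_N$ at uniform distance at most $C/N$. Hence $\mu_N-C_3/N\leqslant\min(\mathrm P)$ for some integer $C_3$.

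Conversely, any sequence $z_N\in\mathrm X_N$ is precompact in $C^0$. By (3.1), its limit points $x$ satisfy $\int\zeta_i\,q(Jx)\leqslant0$ for all $i$ and $q$, so they are feasible. Therefore $\min(\mathrm P)=\sup_N(\mu_N-C_3/N)$.

In the convex case, replace a minimizer $x$, extended by zero, by $\beta^2x(s/\beta)$ with $\beta<1$ close to $1$. This map has compact support in $\operatorname{int}\Omega$, and its gradient lies in $\beta\mathrm P\subset\operatorname{int}\mathrm P$. Mollification and interpolation show that $\min(\mathrm P)$ is the infimum of $F$ over the feasible rational piecewise affine maps. These can be enumerated. ∎

**b) Reduction to two independent variables.**

Consider a problem with $m=2$, $\mathrm K=[-L,L]^{2n}$ and $0\in\mathrm P\subset\mathrm K$. We *lift* it to a dimension $m>2$ as follows. The first two columns of $Jx$ are restricted as before, and the other entries to $[-L,L]$. The integrand is multiplied by $\prod_{i\geqslant3}(1-|s_i|)_+$. Lifting preserves polyconvexity, rationality and star-shapedness with respect to a ball about the origin.

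**Lemma 3.3. (Lifting)** *Lifting does not decrease the optimal value. Moreover, there is a linear extension operator with the following property. If $x\in\mathcal B_{\mathrm K}$ and the entries of $Jx$ are bounded by $L/12$, then the extension lies in the lifted set $\mathcal B_{\mathrm K}$ and has the same objective value. Its residuals $\eta_p,\eta_\infty$ are at most a constant times those of $x$.*

**Proof.** Write $s=(\sigma,s')$. Almost every section $z(\cdot,s')$ of a feasible map is feasible, and the weight has integral one. This proves the first assertion.

Extend $x$ by zero and put $\beta(s')=\min(1,(2-|s'|_\infty)_+)$. Take the map $\beta\,x(\sigma/\beta)$, with the value $0$ where $\beta=0$. It equals $x(\sigma)$ for $|s'|_\infty\leqslant1$. The first two columns of its Jacobian are $Jx(\sigma/\beta)$ or $0$, and the other entries are bounded by $L$. ∎

## 4. Problems with a prescribed optimal value.

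**a) The main theorem and its consequences.**

**Theorem 4.1. (Realization of semicomputable numbers)** *There is an integer $n$ such that the following holds for every $m\geqslant2$. There exist rational problems $(\mathrm P)_k$, $k=0,1,\dots$, with a common cube $\mathrm K$ and a common integrand $f(s,\xi)$, which is a convex polynomial of degree at most two in $\xi$, with these properties.*

*1) The inequalities defining $\mathrm P_k$ can be computed from $k$. They contain only minors of order at most two and hold strictly at the origin.*

*2) $\min(\mathrm P)_k=\omega_k$.*

*3) There are Lipschitz maps $x^\circ,x_k',x_k''$, with $x^\circ$ independent of $k$, such that*

$$x_{k,\lambda}=x^\circ+\lambda x_k'+\lambda^2x_k''\in\mathcal B_{\mathrm K},\qquad F(x_{k,\lambda})=1-\lambda\qquad(0\leqslant\lambda\leqslant1).\tag{4.1}$$

*The map $x_{k,\lambda}$ is feasible for $0\leqslant\lambda\leqslant1-\omega_k$.*

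*4) For each $k$ there are integers $C,N\geqslant1$ such that $\eta_\infty(x_{k,\,1-\omega_{k,j}})\leqslant C\,2^{-j/N}$ for all $j$.*

**Corollary 4.2. (The set of optimal values)** *For each $m\geqslant2$, the optimal values of rational problems with $0\in\operatorname{int}\mathrm P$ are exactly the lower semicomputable numbers. In particular, there is such a problem for which no algorithm produces upper bounds converging to the optimal value.*

**Proof.** Combine Proposition 3.2. with Theorem 4.1., 2). Numbers outside $[0,1]$ are reached by adding a rational constant to $f$. For the last assertion, choose $k$ such that $\omega_k$ is not computable. ∎

**Corollary 4.3. (No effective exact penalty)** *If $\omega_k$ is not computable, then no effective gauge is exact in $(\mathrm P)_k$, either for $\eta_\infty$ or for $\eta_p$.*

**Proof.** It suffices to consider $\eta_\infty$. Inserting $x_{k,\,1-\omega_{k,j}}$ into (2.5) gives

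$$0\leqslant\omega_k-\omega_{k,j}\leqslant\Theta(C\,2^{-j/N}).$$

If $\Theta$ were effective, this would allow us to compute $\omega_k$ to any precision. ∎

**Corollary 4.4. (Incompleteness of optimality conditions)** *For each $k$, exactly one of the following holds:*

*(i) $x^\circ$ is a global minimizer of $(\mathrm P)_k$;*

*(ii) $x_{k,\lambda}$ is feasible for all small $\lambda>0$, and $F(x_{k,\lambda})=F(x^\circ)-\lambda$.*

*Neither of the two corresponding sets of indices $k$ is recursively enumerable.*

**Proof.** The alternatives correspond to $\omega_k=1$ and $\omega_k<1$. Given an index of a recursively enumerable set $\mathrm A\subset\mathbb N$, we can compute a $k$ with

$$\mathrm W_k=\{1-2^{-i}\mid \mathrm A\text{ has at least }i\text{ elements}\}.$$

Then $\omega_k=1$ if and only if $\mathrm A$ is infinite. Neither the indices of infinite sets nor those of finite sets are recursively enumerable ([Soare 87], Chapter IV). ∎

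Consequently, any necessary condition whose violation at $x^\circ$ can be confirmed by an algorithm is satisfied in some instances of (ii). Likewise, any sufficient condition for global optimality which can be confirmed by an algorithm fails in some instances of (i).

**b) A locking lemma.**

For a complex function $u$, let $\|Ju\|$ be the largest of the four numbers $|\operatorname{Re}u^\pm|$, $|\operatorname{Im}u^\pm|$. For three complex functions $\varphi,\psi,\chi$, put $\Delta=\det J\chi$ and

$$\langle J\varphi,J\psi\rangle=\operatorname{Re}\big(\overline{\varphi^+}\psi^+-\overline{\varphi^-}\psi^-\big)=\tfrac12\big(\det(J\varphi+J\psi)-\det J\varphi-\det J\psi\big).$$

This is a rational linear combination of minors of order two. Consider the conditions

$$\|J\psi\|+\|J\chi\|-\langle J\varphi,J\psi\rangle\leqslant M\Delta,\qquad|\operatorname{Re}\varphi^-|\leqslant M\Delta,\qquad|\operatorname{Im}\varphi^-|\leqslant M\Delta.\tag{4.2}$$

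They amount to finitely many quasiaffine inequalities. For every $M>0$, they are satisfied a. e. in $\mathbb C$ by

$$\hat\varphi=\sigma^2/2,\qquad\hat\psi=(|\sigma|^2-4)_+\,\sigma^2,\qquad\hat\chi=\min\big(1,(|\sigma|^2-4)_+\big)\,\sigma.\tag{4.3}$$

Indeed, for $|\sigma|<2$ all terms in (4.2) vanish. For $|\sigma|>2$, we have $\hat\psi^+=(3|\sigma|^2-8)\sigma$ and $\hat\psi^-=\sigma^3$. Hence $\|J\hat\psi\|\leqslant|\hat\psi^+|$ and

$$\langle J\hat\varphi,J\hat\psi\rangle-\|J\hat\psi\|\geqslant(|\sigma|-1)\,|\hat\psi^+|\geqslant8.$$

For $4<|\sigma|^2<5$, we have $\hat\chi^+=2|\sigma|^2-4$ and $\hat\chi^-=\sigma^2$, so that $\|J\hat\chi\|\leqslant6$ and $\Delta\geqslant0$. For $|\sigma|^2>5$, we have $\|J\hat\chi\|=\Delta=1$.

Thus $\Delta$ can pass from $0$ to $1$. Nevertheless, its vanishing near the origin is stable.

**Lemma 4.5. (Locking lemma)** *Given $L,M>0$, there is $\varepsilon>0$ with the following property. Let $\varphi,\psi,\chi$ be Lipschitz on $\mathrm B$, with gradient entries bounded by $L+1$. Assume that (4.2) holds a. e. and that $|\varphi-\sigma^2/2|\leqslant\varepsilon$, $|\chi|\leqslant\varepsilon$ on $\mathrm B$. Then $\Delta=0$ a. e. on $\mathrm B(0,1/8)$.*

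**Proof.** All constants depend only on $L$ and $M$. By (4.2), $\Delta\geqslant0$ and $|\varphi^-|\leqslant C\Delta$. Where $|\varphi^+|\leqslant1/2$, we have $\langle J\varphi,J\psi\rangle\leqslant\|J\psi\|+C\Delta$. The first inequality in (4.2) therefore gives

$$|J\chi|\leqslant C\Delta+C\,\mathbb 1_{\{|\varphi^+|>1/2\}}.\tag{4.4}$$

Fix $|\sigma_0|<1/8$. Put $r_j=4^{-j-1}$, $\mathrm B_j=\mathrm B(\sigma_0,r_j)$, $\mathrm B_j'=\mathrm B(\sigma_0,r_j/2)$ and $d_j=(\Delta)_{\mathrm B_j}$. By Stokes' formula,

$$\int_{\mathrm B(\sigma_0,r)}\Delta=\oint_{\partial\mathrm B(\sigma_0,r)}(\operatorname{Re}\chi-a)\,d\operatorname{Im}\chi$$

for every constant $a$. Taking $a=0$ gives $d_0\leqslant C\varepsilon$. Taking for $a$ a value of $\operatorname{Re}\chi$ on the circle bounds the integral by $(\int_{\partial\mathrm B(\sigma_0,r)}|J\chi|)^2$ for almost every $r$. Since $\Delta\geqslant0$, a suitable choice of $r\in(r_j/4,r_j/2)$ yields

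$$d_{j+1}\leqslant C\,\big((|J\chi|)_{\mathrm B_j'}\big)^2.\tag{4.5}$$

The function $h_j=\varphi-\mathcal C(\varphi^-\mathbb 1_{\mathrm B_j})$ is holomorphic in $\mathrm B_j$. We have $\|h_0-\sigma^2/2\|_{L^1(\mathrm B_0)}\leqslant C\varepsilon$, so $|h_0'|\leqslant1/4+C\varepsilon$ on $\mathrm B_0'$. Further, $h_{j+1}-h_j=\mathcal C(\varphi^-\mathbb 1_{\mathrm B_j\setminus\mathrm B_{j+1}})$. Differentiating the kernel gives $|h_{j+1}'-h_j'|\leqslant Cd_j$ on $\mathrm B_{j+1}'$.

Suppose that $d_i\leqslant2^{-i}d_0$ for all $i\leqslant j$. If $\varepsilon$ is small, independently of $j$, it follows that $|h_j'|\leqslant3/8$ on $\mathrm B_j'$. Chebyshev's inequality now gives

$$\big|\{|\varphi^+|>1/2\}\cap\mathrm B_j'\big|\leqslant64\int_{\mathbb C}\big|\big(\mathcal C(\varphi^-\mathbb 1_{\mathrm B_j})\big)^+\big|^2=64\int_{\mathrm B_j}|\varphi^-|^2\leqslant Cd_j\,|\mathrm B_j|.$$

By (4.4) and (4.5), $d_{j+1}\leqslant Cd_j^2\leqslant d_j/2$, again for small $\varepsilon$. By induction, $d_j\to0$. Hence $\Delta$ vanishes at all its Lebesgue points in $\mathrm B(0,1/8)$. ∎

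**c) Proof of Theorem 4.1.**

• **Sketch of the proof.** We work with $m=2$. Gradient entries are used to store Lipschitz functions of one variable (Step 1). Quadratic inequalities force these functions to contain the entire run of the machine (Step 2). All inequalities are then relaxed by $M\Delta$, which permits zero boundary values and gives Slater's condition (Steps 3 and 4). Lemma 4.5. removes the relaxation for every competitor with a small objective value (Steps 5 and 6).

• **Step 1.** *Registers.* Consider vectors of real functions $X,Z$ of equal length and $\tilde X,\tilde Z$ of equal length, subject to

$$\partial_2X=0,\quad\partial_2Z=\partial_1X,\qquad\partial_1\tilde X=0,\quad\partial_1\tilde Z=\partial_2\tilde X.\tag{4.6}$$

Put $a=\partial_1X$ and $\tilde a=\partial_2\tilde X$. Under (4.6),

$$a_ia_j=\det(\nabla X_i,\nabla Z_j),\quad a_i\tilde a_j=\det(\nabla X_i,\nabla\tilde X_j),\quad\tilde a_i\tilde a_j=\det(\nabla\tilde Z_i,\nabla\tilde X_j).\tag{4.7}$$

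Thus every polynomial of degree at most two in $(a,\tilde a)$ agrees, under (4.6), with a quasiaffine function.

Put $r=1/32$ and $\mathrm I=(-2r,2r)$, so that $\mathrm I^2\subset\mathrm B(0,1/8)$. Suppose that Lipschitz maps satisfy (4.6) a. e. on $\mathrm I^2$. Then $a$ depends only on $s_1$, and $r\,a(s_1)=Z(s_1,r)-Z(s_1,0)$. Hence $a$ is a *Lipschitz* function of $s_1$. Likewise, $\tilde a$ is a Lipschitz function of $s_2$.

Conversely, any Lipschitz functions $a(s_1),\tilde a(s_2)$ are realized by

$$X=\int_0^{s_1}a,\quad Z=s_2\,a(s_1),\qquad\tilde X=\int_0^{s_2}\tilde a,\quad\tilde Z=s_1\,\tilde a(s_2).\tag{4.8}$$

• **Step 2.** *The inequalities of the machine.* In the notation of Lemma 2.2., name the coordinates

$$a=(t,\lambda,\mu,y,w),\qquad\tilde a=(\tilde t,\tilde\lambda,\tilde y),\qquad y=(e,c,u,\varrho).$$

In particular, $t=\partial_1X_1$, $\lambda=\partial_1X_2$ and $\tilde t=\partial_2\tilde X_1$. We impose

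$$0\leqslant\lambda=\tilde\lambda\leqslant1,\qquad\mu=\lambda-\lambda^2;\tag{4.9}$$

$$w_l\leqslant e_l,\qquad w_l\leqslant b_l,\qquad(e_l-w_l)(b_l-w_l)=0\quad\text{for all }l;\tag{4.10}$$

$$|y-y_k(\lambda,\mu)|^2\leqslant16\,(t-3/4)^2;\tag{4.11}$$

$$|\Lambda(y,w)-\tilde y|^2\leqslant16\,(t/2-\tilde t)^2,\qquad|y-\tilde y|^2\leqslant16\,(t-\tilde t)^2;\tag{4.12}$$

$$\varrho\geqslant0.\tag{4.13}$$

Condition (4.10) means that $w=w(y)$. Using (4.7), we write (4.6) and (4.9) – (4.13) as a finite list of rational quasiaffine inequalities $q\leqslant0$. Only (4.11) depends on $k$. Its coefficients are computable from $k$ and bounded uniformly in $k$.

• **Step 3.** *The maps $x_{k,\lambda}$.* Fix $\lambda\in[0,1]$. Put $\mu=\lambda-\lambda^2$ and $y^j=\Phi^j(y_k(\lambda,\mu))$. Then $|y^j|\leqslant2^{-j}$. Define a curve on $(-\infty,1]$ by $Y(t)=0$ for $t\leqslant0$ and

$$Y(t)=\big(1-|2^{j+2}t-3|\big)\,y^j\qquad\text{for }2^{-j-1}\leqslant t\leqslant2^{-j},\ j\geqslant0.\tag{4.14}$$

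The curve is Lipschitz with constant $4$, and $Y(3/4)=y^0$. By homogeneity, $Y(t/2)=\Phi(Y(t))$. Therefore

$$t=\min(1,s_1/r),\quad\tilde t=\min(1,s_2/r),\quad y=Y(t),\quad\tilde y=Y(\tilde t),\quad w=w(y),\quad\tilde\lambda=\lambda$$

satisfy (4.9) – (4.12) everywhere. By (2.4), they also satisfy (4.13) if $\lambda\leqslant1-\omega_k$. If $\lambda=1-\omega_{k,j}$, then $y^0,\dots,y^j$ have nonnegative $\varrho$-coordinates, and so

$$\varrho\geqslant-2^{-j}\quad\text{everywhere}.\tag{4.15}$$

The state of the control problem is

$$x=(\varphi,\ \psi,\ \chi-\sigma,\ X,\ Z,\ \tilde X,\ \tilde Z).\tag{4.16}$$

This fixes $n$. To obtain $x_{k,\lambda}$, insert (4.3) and (4.8) and multiply by $\min(1,4-|s|_\infty)$. This factor does not alter $\hat\chi-\sigma$, which vanishes for $|\sigma|^2\geqslant5$.

By Lemma 2.2., $x_{k,\lambda}$ is a polynomial of degree at most two in $\lambda$. For $\lambda=0$ we have $Y=0$, so $x^\circ=x_{k,0}$ does not depend on $k$. The gradients of all these maps are uniformly bounded. Choose an integer $L$ such that their entries are at most $L/12$ in modulus, and put $\mathrm K=[-L,L]^{2n}$.

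• **Step 4.** *The sets $\mathrm P_k$.* Regard $J\varphi$, $J\psi$, $J\chi$ and $\Delta$ as functions of the matrix $Jx$ according to (4.16). Let $\mathrm P_k\subset\mathrm K$ be defined by (4.2) together with

$$q\leqslant M\Delta\quad\text{for all }q\text{ in the list of Step 2}.\tag{4.17}$$

Choose the integer $M$, independently of $k$, larger than all left-hand sides of (4.2) and (4.17) on $\mathrm K$. These inequalities then hold strictly on $\mathrm K\cap\{\Delta=1\}$. At $Jx=0$, the matrix $J\chi$ is the identity and $\Delta=1$. This proves 1).

Consider $x_{k,\lambda}$. For $|\sigma|^2>5$, we have $\Delta=1$, so all inequalities hold. For $|\sigma|^2<5$, the cut-off factor equals one, (4.2) holds and $\Delta\geqslant0$. Thus $x_{k,\lambda}$ is feasible for $\lambda\leqslant1-\omega_k$. By (4.15), the map with $\lambda=1-\omega_{k,j}$ violates the defining inequalities by at most $2^{-j}$.

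We apply Łojasiewicz's inequality ([Bochnak/Coste/Roy 98], Corollary 2.6.7): if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\{g_2=0\}\subset\{g_1=0\}$, then $|g_1|^N\leqslant C|g_2|$ for some $N$ and $C$. On $\mathrm K$, take $g_1=\operatorname{dist}(\cdot,\mathrm P_k)$ and let $g_2$ be the largest violation. This proves 4).

• **Step 5.** *The objective.* Let $H(s_1)=\big(s_1^2-(s_1-r)_+^2\big)/(2r)$, which is the primitive of $\min(1,s_1/r)$ vanishing at zero. Let $\zeta$ be the rational multiple of $(r^2-s_1^2)_+^2(r^2-s_2^2)_+^2$ with integral one. In terms of the coordinates (4.16), put

$$f=M'\,(2-|\sigma|^2)_+\Big(|\varphi-\sigma^2/2|^2+|\chi|^2+|X_1-H(s_1)|^2+|\tilde X_1-H(s_2)|^2\Big)+\zeta+X_2\,\partial_1\zeta.\tag{4.18}$$

For an integer $M'>0$, this integrand has the required form. The last two terms contribute $1-\int\zeta\,\partial_1X_2$ to $F$. Hence $F(x_{k,\lambda})=1-\lambda$. This proves 3) and gives $\min(\mathrm P)_k\leqslant\omega_k$.

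Take $\varepsilon<r/8$ as in Lemma 4.5. On $\mathcal B_{\mathrm K}$, the four functions which are squared in (4.18) are uniformly Lipschitz. If one of them exceeds $\varepsilon$ in modulus somewhere in $\mathrm B$, then $F(x)\geqslant cM'\varepsilon^4+1-L$. We fix $M'$ so large that this is at least $1$.

• **Step 6.** *The lower bound.* Let $x$ be feasible with $F(x)<1$. By Step 5, the four functions are bounded by $\varepsilon$ on $\mathrm B$. Lemma 4.5. gives $\Delta=0$ a. e. on $\mathrm I^2$. By (4.17), the conditions (4.6) and (4.9) – (4.13) hold there almost everywhere.

By Step 1, $a(s_1)$ and $\tilde a(s_2)$ are continuous. So (4.9) – (4.13) hold for *all* $s_1,s_2\in\mathrm I$. By (4.9), $\lambda$ and $\mu$ are constant. Hence $F(x)\geqslant1-\lambda$ and $\lambda>0$.

Since $|X_1-H|\leqslant\varepsilon$, the mean of $t$ over $(r,2r)$ exceeds $3/4$, while its mean over $(-2r,-r)$ is negative. Thus $t$ attains every value $t_j=\frac34\,2^{-j}$, $j\geqslant0$. The same holds for $\tilde t$.

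We claim that $y(s_1)=\Phi^j(y_k(\lambda,\mu))$ whenever $t(s_1)=t_j$. For $j=0$, this is (4.11). Assume it for $j$, and choose $s_2$ with $\tilde t(s_2)=t_{j+1}$. The first inequality in (4.12) gives $\tilde y(s_2)=\Phi^{j+1}(y_k(\lambda,\mu))$. The second transfers this value to every $s_1$ with $t(s_1)=t_{j+1}$, which proves the claim.

Now (4.13) and (2.4) give $1-\lambda\geqslant\omega_{k,j}$ for all $j$. Consequently $F(x)\geqslant\omega_k$. Since $\omega_k\leqslant1$, this bound also holds for feasible maps with $F(x)\geqslant1$. This proves 2).

For $m>2$, apply Lemma 3.3. ∎

**d) A remark on the exact penalty in [Wagner 13].**

By Section 2 c) and Corollary 4.3., the penalty (3.14) of that paper is not exact in $(\mathrm P)_k$ when $\omega_k$ is noncomputable, for any constant and any convex representative.

The proof given there for Proposition 3.8. invokes [Clarke 90], Proposition 2.4.3. That result penalizes the distance to the *feasible set*. The term (3.14) measures the distance to a larger set, in which the state equations are not imposed, and the two distances are not comparable. The proof of Pontryagin's principle in [Wagner 13] uses Proposition 3.8. We make no assertion here about the existence of multipliers.

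## 5. Star-shaped polyconvex restrictions.

**a) Statement of the result.**

We now strengthen Slater's condition to

$$(1-\mu)\,v+\mu\,v'\in\mathrm P\qquad\forall\,v\in\mathrm P,\quad|v'|\leqslant\varrho_0,\quad0\leqslant\mu\leqslant1,\tag{5.1}$$

with some $\varrho_0>0$. Scaling then moves every point of $\mathrm P$ into the interior at a linear rate.

**Theorem 5.1. (No universal exponent)** *Let $2\leqslant m<p<\infty$ and $\theta>0$. There exist $n$, a cube $\mathrm K$, a compact polyconvex set $\mathrm P\subset\mathrm K$ satisfying (5.1), and an integrand, convex in the gradient and satisfying Assumptions 3.1. and 3.4. of* [Wagner 13], *such that no gauge $Ct^\theta$ is exact for $\eta_p$.*

**b) Two lemmas.**

The first lemma takes the place of Lemma 4.5. It provides a relaxation term which can be very small at a point and can concentrate only weakly.

**Lemma 5.2.** *Let $0<\alpha<1$. There are $N$, a concave, positively homogeneous function $\tau\colon\mathbb R^{2N\times2}\to\mathbb R$ and a Lipschitz map $\hat\gamma\colon\mathbb C\to\mathbb C^N$ with the following properties, where $E\sigma=(\sigma,0,\dots,0)$.*

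*1) $\tau(E)=\alpha$, $\tau(J\hat\gamma)\geqslant0$ a. e., $|\hat\gamma(\sigma)|\leqslant C|\sigma|^6$, and $\hat\gamma(\sigma)=E\sigma$ for $|\sigma|\geqslant1$.*

*2) If $\gamma$ is Lipschitz and $\tau(J\gamma)\geqslant0$ a. e. on $\mathrm B(\sigma_0,2R)$, then*

$$\int_{\mathrm B(\sigma_0,R)}|\sigma-\sigma_0|^{\alpha-2}\,\tau(J\gamma)\leqslant C\,R^{\alpha-1}\sup_{\mathrm B(\sigma_0,2R)}|\gamma|.\tag{5.2}$$

**Proof.** For $\gamma=(\gamma_0,\dots,\gamma_{N-1})$, put

$$\tau_\vartheta(J\gamma)=\operatorname{Re}\sum_{j=0}^{N-1}\Big((2j+\alpha)\,e^{-2ij\vartheta}\gamma_j^++(2j+2-\alpha)\,e^{-2i(j+1)\vartheta}\gamma_j^-\Big),\qquad\tau=\min_\vartheta\tau_\vartheta.$$

Then $\tau(E)=\alpha$. In polar coordinates about $\sigma_0$, the functions $G_j=r^{\alpha-1}e^{-i(2j+1)\vartheta}$ belong to $W^{1,1}_{loc}$. By (1.3),

$$r^{\alpha-2}\,\tau_\vartheta(J\gamma)=2\operatorname{Re}\sum_j\big(G_j^-\gamma_j^+-G_j^+\gamma_j^-\big).$$

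Let $\zeta\geqslant0$ equal one on $\mathrm B(\sigma_0,R)$, with support in $\mathrm B(\sigma_0,2R)$ and $|\nabla\zeta|\leqslant C/R$. By (1.4), $\int r^{\alpha-2}\tau_\vartheta(J(\zeta\gamma))=0$. Since $\tau_\vartheta(J\gamma)\geqslant\tau(J\gamma)\geqslant0$, this gives (5.2).

For $1\leqslant\beta\leqslant6$, consider the map $\Gamma^\beta$ with components $c_jr^\beta e^{i(2j+1)\vartheta}$, in polar coordinates about zero, where

$$c_0=1,\qquad c_j=c_{j-1}\,\frac{(2j-\alpha)(2j-1-\beta)}{(2j+\alpha)(2j+1+\beta)}.$$

By (1.3), the sum defining $\tau_\vartheta$ telescopes. At a point $e^{i\vartheta'}$ we get

$$2\,\tau_\vartheta(J\Gamma^\beta)=\alpha(1+\beta)-(2N-\alpha)(2N-1-\beta)\,c_{N-1}\cos2N(\vartheta'-\vartheta).$$

For $j\geqslant4$, we have $0\leqslant(2j-1-\beta)/(2j+1+\beta)\leqslant(j-1)/(j+1)$. Moreover, $\prod_{j\geqslant1}(2j-\alpha)/(2j+\alpha)=0$. Hence $N^2c_{N-1}\to0$ uniformly in $\beta$. Fix $N$ such that $\tau(J\Gamma^\beta)\geqslant\alpha/2$ on the unit circle for all $\beta\in[1,6]$. Note that $\Gamma^1(\sigma)=E\sigma$.

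Choose a smooth function $b$ with $b(u)=u$ for $u\geqslant0$, $1\leqslant b'\leqslant6$, $b'=6$ near $-\infty$, and $\sup|b''|$ small. Put

$$\hat\gamma(e^{u+i\vartheta})=e^{b(u)}\,\Gamma^{b'(u)}(e^{i\vartheta}).$$

Then $J\hat\gamma=e^{b(u)-u}\big(J\Gamma^{b'(u)}(e^{i\vartheta})+O(|b''(u)|)\big)$ and $b(u)\leqslant u$. All assertions in 1) follow. ∎

Next, fix $0<\nu<1$. In the rest of this section, let

$$\hat\varphi=r^{1+\nu}e^{2i\vartheta},\qquad\mathcal H(a)=-\frac{1-\nu}{3+\nu}\,\frac{a^3}{|a|^2},\qquad\mathcal H(0)=0.\tag{5.3}$$

This example is taken from [Astala/Clop/Faraco/Jääskeläinen/Koski 20], Remark 15. The function $\mathcal H$ has the Lipschitz constant $\kappa=3(1-\nu)/(3+\nu)<1$. By (1.3),

$$\hat\varphi^+=\tfrac12(3+\nu)\,r^\nu e^{i\vartheta},\qquad\hat\varphi^-=\mathcal H(\hat\varphi^+),\qquad\det J\hat\varphi=2(1+\nu)\,r^{2\nu}.\tag{5.4}$$

Write $e(\varphi)=|\varphi^--\mathcal H(\varphi^+)|$. For a disc $\mathrm D$, let $V(\varphi,\mathrm D)$ be the root mean square of $J\varphi-(J\varphi)_{\mathrm D}$ over $\mathrm D$.

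**Lemma 5.3.** *There are $\delta\in(0,1/2)$ and $C$, depending only on $\nu$, such that every Lipschitz $\varphi$ satisfies*

$$V\big(\varphi,\mathrm B(\sigma_0,\delta r)\big)\leqslant\tfrac12\,V\big(\varphi,\mathrm B(\sigma_0,r)\big)+C\,\big(e(\varphi)^2\big)_{\mathrm B(\sigma_0,r)}^{1/2}.\tag{5.5}$$

**Proof.** This is the usual comparison argument. By scaling, let $\mathrm B(\sigma_0,r)=\mathrm B$. The map $g\mapsto\mathcal H(\varphi^++(\mathcal Cg)^+)-\varphi^-$ is a contraction of $L^2(\mathrm B)$. Its fixed point satisfies $\|g\|_{L^2}\leqslant\|e(\varphi)\|_{L^2}/(1-\kappa)$. Thus $G=\varphi+\mathcal Cg$ solves $G^-=\mathcal H(G^+)$, and $\|JG-J\varphi\|_{L^2(\mathrm B)}\leqslant C\|e(\varphi)\|_{L^2(\mathrm B)}$.

We use Morrey's estimate for quasiregular maps ([Astala/Iwaniec/Martin 09]). If $u\in W^{1,2}$ satisfies $|u^-|\leqslant\kappa|u^+|$ on $\mathrm B(0,3/4)$, then its Hölder seminorm of order $\nu'=(1-\kappa)/(1+\kappa)$ on $\mathrm B(0,1/2)$ is at most $C\|u\|_{L^2(\mathrm B(0,3/4))}$.

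Apply this to the difference quotients of $G$ minus those of the linear map $(JG)_{\mathrm B}$. It follows that $V(G,\mathrm B(0,\delta))\leqslant C\delta^{\nu'}V(G,\mathrm B)$. A small $\delta$ gives (5.5). ∎

**c) Proof of Theorem 5.1.**

By Lemma 3.3., we may work with $m=2$. Choose $0<\nu<\min(1,\theta/(24p))$. Take $\delta$ from Lemma 5.3., and apply Lemma 5.2. with $1/\alpha=3+2\log_2(1/\delta)$.

• **Step 1.** *The restriction set.* The state is $x=(\gamma-E\sigma,\varphi,\psi,x_n)\in\mathbb C^N\times\mathbb C\times\mathbb C\times\mathbb R$. Put

$$\Psi=|\psi^-|+(\operatorname{Re}\psi^+-\det J\varphi)_++\sup_{a\in\mathbb C}\big(|\varphi^--\mathcal H(a)|^2-|\varphi^+-a|^2\big).\tag{5.6}$$

The supremum is at least $e(\varphi)^2$, as the choice $a=\varphi^+$ shows. It is at most $\sup_{d\geqslant0}\big((e(\varphi)+\kappa d)^2-d^2\big)=e(\varphi)^2/(1-\kappa^2)$. Each expression under the supremum is the negative determinant of a translate of $J\varphi$. Hence $\Psi$ is a real-valued supremum of quasiaffine functions, and in particular it is locally Lipschitz.

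For $0\leqslant t\leqslant1$, let

$$x^t=\min(1,4-|s|_\infty)\,\big(\hat\gamma-E\sigma,\ \hat\varphi,\ t\sigma,\ t\big).$$

Choose $L$ such that the entries of all $Jx^t$ are bounded by $L/12$, and put $\mathrm K=[-L,L]^{2n}$. There is $C_1\geqslant\max_{\mathrm K}\Psi$ such that

$$\Psi\big((1-\mu)v+\mu v'\big)\leqslant(1-\mu)\Psi(v)+C_1\mu\qquad(v,v'\in\mathrm K,\ 0\leqslant\mu\leqslant1).$$

Define $\mathrm P\subset\mathrm K$ by

$$\Psi\leqslant(2C_1/\alpha)\,\tau(J\gamma).\tag{5.7}$$

This set is compact and is an intersection of quasiaffine half-spaces. It satisfies (5.1), because $\tau$ is concave and $\tau\geqslant\alpha/2$ near $E$.

The map $x^t$ satisfies (5.7) for $|\sigma|>1$, where $\tau=\alpha$. In $\mathrm B$, it has $\Psi=0$ unless $|\sigma|<t^{1/(2\nu)}$, by (5.4). Therefore $x^0$ is feasible and

$$\eta_p(x^t)\leqslant C\,t^{1/(\nu p)}.\tag{5.8}$$

• **Step 2.** *An obstruction.* We claim that there is $t_0>0$ with the following property. If $0<t\leqslant t_0$ and $t'\geqslant t$, then no feasible map satisfies

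$$|\gamma-\hat\gamma|\leqslant t^6,\qquad|\varphi-\hat\varphi|\leqslant t^6,\qquad|\psi-t'\sigma|\leqslant t^6\qquad\text{on }\mathrm B.\tag{5.9}$$

Suppose that (5.9) holds, with $t$ small. Put $r_j=\delta^jt^3$, $j_0=\lceil2\log_2(1/t)\rceil$ and $h=r_{j_0}$. Then $h\geqslant\delta\,t^{1/\alpha}$, so $h^{-\alpha}\leqslant C/t$. On $\mathrm B(0,3t)$, we have $|\gamma|\leqslant Ct^6$. Thus (5.2) and (5.7) give, for $|\sigma_0|\leqslant t$ and $h\leqslant r\leqslant t$,

$$(\Psi)_{\mathrm B(\sigma_0,r)}+\int_{h<|\sigma-\sigma_0|<t}\frac{\Psi}{|\sigma-\sigma_0|^2}\leqslant C\,h^{-\alpha}\,t^5\leqslant Ct^4.\tag{5.10}$$

Put $V_j=V(\varphi,\mathrm B(\sigma_0,r_j))$. Since $e(\varphi)^2\leqslant\Psi$, Lemma 5.3. yields

$$V_j\leqslant2^{-j}V_0+Ct^2\quad(0\leqslant j\leqslant j_0).\tag{5.11}$$

As $V_0\leqslant C$, it follows that $V_{j_0}\leqslant Ct^2$.

Now let $|\sigma_0|=t$. The difference $u=\varphi-\hat\varphi$ satisfies $|u^-|\leqslant\kappa|u^+|+e(\varphi)$. Use the identity $\|(\zeta u)^+\|_{L^2}=\|(\zeta u)^-\|_{L^2}$ with a cut-off function $\zeta$ on $\mathrm B(\sigma_0,2t^3)$. Together with (5.9) and (5.10), it gives $(|Ju|^2)_{\mathrm B(\sigma_0,t^3)}\leqslant Ct^4$. On the same disc, $J\hat\varphi$ oscillates by at most $Ct^2$. So $V_0\leqslant Ct^2$.

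The means of $J\varphi$ over consecutive discs differ by at most $CV_j$. Summing (5.11), we obtain

$$\big|(\varphi^+)_{\mathrm B(\sigma_0,h)}-\hat\varphi^+(\sigma_0)\big|\leqslant Ct^2\log(1/t)<t\leqslant|\hat\varphi^+(\sigma_0)|.$$

Hence the continuous map $\sigma_0\mapsto(\varphi^+)_{\mathrm B(\sigma_0,h)}$ has winding number one on the circle $|\sigma_0|=t$. It has a zero $\sigma_0$ inside this circle. On $\mathrm D=\mathrm B(\sigma_0,h)$, we get

$$(\operatorname{Re}\psi^+)_{\mathrm D}\leqslant(\det J\varphi)_{\mathrm D}+(\Psi)_{\mathrm D}\leqslant(|\varphi^+|^2)_{\mathrm D}+Ct^4\leqslant CV_{j_0}^2+Ct^4\leqslant Ct^4.\tag{5.12}$$

On the other hand, apply (1.4) with $G=\overline{(\sigma-\sigma_0)}/h^2$ in $\mathrm D$ and $G=1/(\sigma-\sigma_0)$ outside $\mathrm D$. Take $u=\zeta\cdot(\psi-t'\sigma)$, where $\zeta$ cuts off between the radii $t/2$ and $t$ about $\sigma_0$. By (5.9) and (5.10),

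$$|(\psi^+)_{\mathrm D}-t'|\leqslant Ct^4+Ct^5.$$

Together with (5.12), this gives $t\leqslant Ct^4$, which is false for small $t$. The claim is proved.

• **Step 3.** *The objective.* Put

$$\Pi(x)=\int_{\mathrm B}\Big(|\gamma-\hat\gamma|^2+|\varphi-\hat\varphi|^2+|\psi-x_n\sigma|^2+|\nabla x_n|^2\Big),\qquad F(x)=\Pi(x)-c_*\int_{\mathrm B}(x_n)_+^{24}.$$

The integrand is convex in the gradient. Since $p>2$, it satisfies the assumptions named in the theorem.

Let $x$ be feasible and put $t'=\sup_{\mathrm B}x_n$. This number is bounded above independently of $x$. If $t'\leqslant0$, then $F(x)\geqslant0$.

Let $t'>0$. Functions on $\mathrm B$ with a given $W^{1,\infty}$-bound satisfy $\|u\|_{L^\infty}^4\leqslant C\|u\|_{L^2}^2$. With Poincaré's inequality for $x_n$, this bounds the three left-hand sides of (5.9) by $C\,\Pi(x)^{1/4}$. Step 2, applied with $t=\min(t',t_0)$, gives $\Pi(x)\geqslant c\,(t')^{24}$.

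For small $c_*>0$, we conclude that $\min(\mathrm P)=F(x^0)=0$. But (5.8) and the inequality $\theta/(\nu p)>24$ show that, for every $C$,

$$F(x^t)+C\,\eta_p(x^t)^\theta\leqslant-\pi c_*\,t^{24}+C'\,t^{\theta/(\nu p)}<0$$

for all small $t>0$. ∎

**d) Remarks.**

**Remark 5.4.** In Theorem 5.1., the set $\mathrm P$ depends on $\theta$. We do not decide whether a single set with (5.1) can defeat all powers, or whether (5.1) makes the optimal value of a rational problem computable.

**Remark 5.5.** Both constructions need many state components. They do not settle the cases $n=m=2$ and $n=m=3$, which occur in image registration.
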